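# Sharp asymptotics for the spectral gap of Gaussian measures on hyperbolic space and on symmetric spaces of noncompact type

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion confined by the potential $cr^2/2$ relaxes to the Gaussian $\mu_c\propto e^{-cr^2/2}\,d\mathrm{vol}$ at a rate given by its spectral gap $\lambda_1(c)$. Recent work bounded this gap on $\mathbb H^n$ and left two questions open: the exponent of its collapse as $c\downarrow0$ for $n\ge4$, and the limit of $\lambda_1(c)-c$ as $c\to\infty$. We answer both, on every Riemannian symmetric space of noncompact type. As $c\downarrow0$, the gap is asymptotic to the least eigenvalue of an explicit matrix built from the simple roots. This gives $\lambda_1(c)\sim4(n-1)e^{-2(n-2)/c}$ on $\mathbb H^n$, $n\ge4$, and $\lambda_1(c)\sim(1-\cos\frac\pi N)\sqrt{c/\pi}\,e^{-1/(4c)}$ on real positive definite $N\times N$ matrices with the affine invariant metric, $N\ge2$. As $c\to\infty$, we have $\lambda_1(c)=c-\frac23\kappa+O(1/c)$, where $-\kappa$ is the least Ricci eigenvalue. On $\mathbb H^n$, $n\ge3$, one closed formula gives the gap within a factor $1+O(1/n)$, uniformly over all $c>0$. It places the collapse in high dimension at $c\sim2n/\log n$, well below the curvature threshold $n-1$.

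## 1 Introduction

Brownian motion on a symmetric space of noncompact type has no invariant probability law, so a diffusion used for sampling or generative modelling on such a space needs a drift. Quadratic confinement produces the Riemannian Gaussian, a standard statistical model on hyperbolic space and on covariance matrices [2]. Its spectral gap is the rate at which the diffusion loses memory of its initial law.

For $\mathbb H^n$ this gap was studied in [1]. At strong confinement, that paper proves
$$c-(n-1)\le\lambda_1(c)\le c-\tfrac23(n-1)+o(1).$$
At weak confinement it proves $\lambda_1(c)\asymp\sqrt c\,e^{-1/(2c)}$ for $n=2$, and
$$C_n\sqrt c\,e^{-(n-1)^2/(2c)}\le\lambda_1(c)\le C_n'\,e^{-2(n-2)/c}\qquad(n\ge3).$$
It asks for the true constant term in the first estimate and the true exponent in the second. We also ask what happens between the two limits, and what replaces these rates in higher rank. The results are the following.

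- **The exact collapse (Section 3.1).** On every symmetric space of noncompact type we find the exponent, the power of $c$ and the leading constant as $c\downarrow0$ (Theorem 3.1). The main new step is a reduction to a sharp inequality on the flag manifold.

- **Strong confinement (Section 3.2).** On the same spaces, $\lambda_1(c)-c\to-\frac23\kappa$. On $\mathbb H^n$ the bound $\lambda_1(c)>c-\frac23(n-1)$ holds for every $c$, and the $1/c$ term predicted in [1] is correct, with an explicit remainder for $c\ge n-1$ (Theorem 3.3).

- **All confinements at once (Section 3.3).** On $\mathbb H^n$, $n\ge4$, we give upper and lower bounds whose ratio is $(n-1)/(n-3)$ for every $c$. They lead to a closed formula and locate the crossover in high dimension (Theorem 3.4, Corollary 3.5).

**Related work.** The closest work is [1]. Our bounds specific to $\mathbb H^n$ use its reduction to the first spherical harmonic sector. They also use a comparison in the style of Barta [3]. Theorem 3.4(i) is a hyperbolic counterpart of the Euclidean bounds of Bobkov [4] and of Bonnefont, Joulin and Ma [5], whose splitting into radial and angular variance we use. Theorem 3.3(i) is a form of the harmonic approximation [6].

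Yokota [7] studies high dimensional limits of hyperbolic Gaussians as metric measure spaces, and computes the weighted Ricci curvature $(n-1)/\sinh^2r$ along the modal sphere. Do, Ganguly, Lam and Lu [8] prove a logarithmic Sobolev inequality for $\mu_1$ on $\mathbb H^n$ with an additional potential term.

The method of bounding a gap through angles between fixed subspaces goes back to Dymara and Januszkiewicz [9]. Its sharp form is due to Kassabov [10], who applied it to finite Coxeter groups and to $SO(n)$. Proposition 2.2 follows that method, and we prove the angle bound it needs for arbitrary restricted root systems.

## 2 Polar coordinates and the flag manifold

Let $X=G/K$ be a Riemannian symmetric space of noncompact type, with $G$ the identity component of its isometry group and $K$ the stabiliser of a point $o$. Put $r=d(o,\cdot)$, let $\mu_c\propto e^{-cr^2/2}d\mathrm{vol}$ be normalised, and set
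$$L_c=\Delta-cr\,\partial_r,\qquad \mathcal E(f)=\int|\nabla f|^2d\mu_c,\qquad \lambda_1(c)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_{\mu_c}f}.$$
The infimum runs over smooth bounded nonconstant $f$, or equivalently over nonconstant $f\in H^1(\mu_c)$. We use the following standard structure theory [11, 12].

**Roots.** Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with Cartan involution $\theta$. Extend the metric on $\mathfrak p$ to $\mathfrak g$ as $-B(\cdot,\theta\,\cdot)$, where $B$ is a multiple of the Killing form on each simple ideal. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, identified with its dual, and an open Weyl chamber $\mathfrak a^+$. Let $\Sigma^+$ be the positive restricted roots, $m_\gamma$ their multiplicities and $\Pi$ the simple roots. Put $\hat\gamma=\gamma/|\gamma|$ and $\rho=\frac12\sum m_\gamma\gamma$. For $\alpha\in\Pi$ the reflection $s_\alpha$ permutes $\Sigma^+\setminus\{\alpha,2\alpha\}$, so
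$$2\langle\rho,\alpha\rangle=d_\alpha|\alpha|^2,\qquad d_\alpha:=m_\alpha+2m_{2\alpha}.$$
Let $M$ be the centraliser of $\mathfrak a$ in $K$. There is an orthogonal decomposition $\mathfrak k=\mathfrak m\oplus\bigoplus_{\gamma\in\Sigma^+}\mathfrak k_\gamma$ with $\dim\mathfrak k_\gamma=m_\gamma$. For a unit vector $Y\in\mathfrak k_\gamma$ and $H\in\mathfrak a$,
$$|[Y,H]|=|\gamma(H)|,\qquad [Y,[Y,H]]=-\gamma(H)\gamma.\tag{1}$$
Also $\mathrm{Ric}(H,H)=-\sum m_\gamma\gamma(H)^2$. On $\mathbb H^n$, always taken with curvature $-1$, there is one positive root, with $|\alpha|=1$ and $m_\alpha=d_\alpha=n-1$.

**Polar coordinates.** The map $(kM,H)\mapsto k\exp(H)o$ parametrises $X$ by $K/M\times\mathfrak a^+$, apart from a closed finite union of submanifolds of codimension at least two. The measure $\mu_c$ becomes the product of the invariant probability on the flag manifold $K/M$ and the probability
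$$d\nu_c\propto e^{-c|H|^2/2}\prod_{\gamma\in\Sigma^+}\sinh^{m_\gamma}\gamma(H)\,dH.$$
Let $\|\cdot\|$ be the norm of the real space $\mathcal H=L^2(K/M)$. View an orthonormal basis $(Y_{\gamma,i})$ of $\mathfrak k_\gamma$ as left invariant vector fields on $K$, and set
$$\mathcal D_\gamma(u,v)=\sum_i\int_K(Y_{\gamma,i}u)(Y_{\gamma,i}v)\,dk,\qquad \mathcal D_\gamma(u)=\mathcal D_\gamma(u,u).$$
A function on $X$ is then a map $f:\mathfrak a^+\to\mathcal H$, and
$$\mathcal E(f)=\int_{\mathfrak a^+}\Big(\|\nabla_Hf\|^2+\sum_{\gamma\in\Sigma^+}\frac{\mathcal D_\gamma(f(H))}{\sinh^2\gamma(H)}\Big)d\nu_c.\tag{2}$$

**Fibres.** For $I\subset\Pi$, let $K_I$ be the centraliser in $K$ of $\bigcap_{\alpha\in I}\ker\alpha$, and let $\Sigma_I^+$ be the set of positive roots in the span of $I$. Then $K_I=MK_I^0$, with Lie algebra $\mathfrak m\oplus\bigoplus_{\gamma\in\Sigma_I^+}\mathfrak k_\gamma$. The group $K_\alpha=K_{\{\alpha\}}$ contains a representative of $s_\alpha$. The map $kM\mapsto\mathrm{Ad}(k)\hat\alpha$ identifies $K_\alpha/M$ with a unit sphere of dimension $m_\alpha+m_{2\alpha}$. By the Bruhat decomposition, the groups $K_\alpha$ generate $K$.

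Let $P_\alpha$ be right averaging over $K_\alpha$, which is an orthogonal projection on $\mathcal H$, and let $Q_\alpha=1-P_\alpha$.

**Lemma 2.1 (The gap of one fibre).** *For $\alpha\in\Pi$ and smooth $u\in\mathcal H$, we have $\mathcal D_\alpha(u)\ge m_\alpha|\alpha|^2\|Q_\alpha u\|^2$.*

**Proposition 2.2 (The fibres together).** *For positive weights $b_\alpha$ and every $u\in\mathcal H$ of mean zero,*
$$\sum_{\alpha\in\Pi}b_\alpha\|Q_\alpha u\|^2\ \ge\ \|u\|^2\min_{Z\in\mathfrak a,\,|Z|=1}\sum_{\alpha\in\Pi}b_\alpha\,\hat\alpha(Z)^2 .$$

Both are proved in Appendix A.

## 3 The spectral gap of the Gaussian

### 3.1 The exact collapse at weak confinement

For $\alpha\in\Pi$, put $t_\alpha=|\alpha|^2/c$ and
$$\varepsilon_\alpha=\begin{cases}\sqrt{2/(\pi t_\alpha)}\;e^{-t_\alpha/2},&d_\alpha=1,\\ 2e^{-2t_\alpha},&d_\alpha=2,\\ 4e^{-2(d_\alpha-1)t_\alpha},&d_\alpha\ge3.\end{cases}$$

**Theorem 3.1 (The simple roots determine the gap).** *On every Riemannian symmetric space of noncompact type, as $c\downarrow0$,*
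$$\lambda_1(c)=(1+o(1))\,\Lambda(c),\qquad \Lambda(c):=\min_{Z\in\mathfrak a,\,|Z|=1}\ \sum_{\alpha\in\Pi}m_\alpha\,\varepsilon_\alpha\,\alpha(Z)^2 .$$

The proof is in Appendices B.1–B.3. The radial variable relaxes at rate at least $c$ and stays mostly near $2\rho/c$. Angular motion along the fibre of $\alpha$ comes from rare excursions towards the wall $\ker\alpha$, and $\varepsilon_\alpha$ measures their effect. For $d_\alpha\ge3$ the dominant excursions stop short of the wall. For $d_\alpha=1$ they reach it, and $d_\alpha=2$ is the borderline case.

**Corollary 3.2 (Hyperbolic space and positive definite matrices).** *Let $c\downarrow0$.*

*(i) On $\mathbb H^n$,*
$$\lambda_1(c)\sim\begin{cases}\sqrt{2c/\pi}\;e^{-1/(2c)},&n=2,\\ 4e^{-2/c},&n=3,\\ 4(n-1)\,e^{-2(n-2)/c},&n\ge4.\end{cases}$$

*(ii) On real positive definite $N\times N$ matrices, $N\ge2$, with metric $\operatorname{tr}\big((P^{-1}dP)^2\big)$,*
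$$\lambda_1(c)\sim\Big(1-\cos\frac\pi N\Big)\sqrt{\frac c\pi}\;e^{-1/(4c)}.$$

Part (i) is a substitution. In (ii) the space is $\mathbb R\times SL_N(\mathbb R)/SO(N)$, the gap of a product is the smaller of the two gaps, and the first factor has gap $c$. The simple roots of the second factor are $(h_i-h_{i+1})/2$ on $\{\sum h_i=0\}$, with $d_\alpha=1$ and $|\alpha|^2=\frac12$. The minimum of $\sum\alpha(Z)^2$ is a quarter of the gap $2(1-\cos\frac\pi N)$ of the path with $N$ vertices, which gives (ii). The exponent does not depend on $N$, although the least Ricci eigenvalue is $-N/4$.

### 3.2 The expansion at strong confinement

**Theorem 3.3 (Two thirds of the Ricci curvature).**

*(i) On every Riemannian symmetric space of noncompact type, with least Ricci eigenvalue $-\kappa$,*
$$\lambda_1(c)=c-\tfrac23\kappa+O(1/c)\qquad(c\to\infty).$$

*(ii) On $\mathbb H^n$, $n\ge2$, we have $\lambda_1(c)>c-\frac23(n-1)$ for every $c>0$. For $c\ge n-1$,*
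$$\lambda_1(c)=c-\tfrac23(n-1)+\frac{4(n-1)(n+2)}{45\,c}\,(1+\vartheta),\qquad|\vartheta|\le\frac n{2c}.$$

Part (ii) improves the Bakry–Émery bound $c-(n-1)$ to the best bound of the form $c-\text{const}$. It also proves the formal expansion of [1, Appendix B.9]. The proofs are in Appendices B.4 and B.5.

### 3.3 One formula for every confinement

**Theorem 3.4 (Bounds uniform in confinement and dimension).** *On $\mathbb H^n$ the following hold for every $c>0$.*

*(i) If $n\ge4$, then*
$$(n-3)\,\mathbb E_{\mu_c}[\sinh^{-2}r]\ \le\ \lambda_1(c)\ \le\ (n-1)\,\mathbb E_{\mu_c}[\sinh^{-2}r].$$

*(ii) If $n\ge3$ and $R>0$ solves $R\tanh R=(n-2)/c$, then, with an absolute constant $C$,*
$$e^{-C/n}\,\frac{n-2}{\sinh^2R}\ \le\ \lambda_1(c)\ \le\ e^{C/n}\,\frac{n-2}{\sinh^2R}.$$

The proof is in Appendix B.6. The modal radius of $\mu_c$ solves the same equation with $n-1$ in place of $n-2$. Using it instead of $R$ would give the wrong exponent as $c\downarrow0$.

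**Corollary 3.5 (The crossover in high dimension).** *If $n\to\infty$ and $2(n-2)/c_n-\log n\to\tau\in[-\infty,\infty]$, then the gap on $\mathbb H^n$ satisfies $\lambda_1(c_n)\to4e^{-\tau}$.*

Indeed, the solution of $R\tanh R=x$ increases with $x$ and satisfies $\sinh^2R\sim e^{2x}/4$ as $x\to\infty$. So the gap passes from large to small at $c\sim2n/\log n$. At the curvature threshold $c=n-1$, where the Bakry–Émery bound vanishes, Theorem 3.4 gives $\lambda_1/n\to0.439\ldots$

## 4 Comparison with computed gaps

The table compares the theorems with the finite element values reported in [1]. No proof depends on these values.

| Space | $c$ | Result | Asymptotic value or interval | Value in [1] |
|---|---|---|---|---|
| $\mathbb H^2$ | 0.025 | Corollary 3.2 | $2.60\times10^{-10}$ | $2.42\times10^{-10}$ |
| $\mathbb H^4$ | 0.25 | Corollary 3.2 | $1.35\times10^{-6}$ | $1.23\times10^{-6}$ |
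| $\mathbb H^5$ | 0.25 | Corollary 3.2 | $6.04\times10^{-10}$ | $6.04\times10^{-10}$ |
| $\mathbb H^5$ | 1 | Theorem 3.4(i) | $[0.017,\,0.035]$ | $0.0284$ |
| $\mathbb H^2$ | 32 | Theorem 3.3(ii) | $[31.3440,\,31.3448]$ | $31.3443$ |
| $\mathbb H^3$ | 32 | Theorem 3.3(ii) | $[30.6931,\,30.6958]$ | $30.6942$ |

## 5 Limitations and open problems

Theorems 3.1 and 3.3(i) concern a fixed space, and we do not control their errors as the rank grows. An analogue of Theorem 3.4 for $N\times N$ matrices, uniform in $N$ and $c$, remains open. We also do not know whether $\lambda_1(c)\ge c-\frac23\kappa$ holds for every $c$ on every symmetric space of noncompact type. All results concern the forward diffusion and do not bound the error of a learned sampler.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Write $m=m_\alpha$ and $m'=m_{2\alpha}$. It suffices to work on each fibre $kK_\alpha/M\cong S^{m+m'}$ and then integrate over $k$. By (1), $|\alpha|^{-2}\mathcal D_\alpha$ is the part of the round Dirichlet form in the directions $\mathfrak k_\alpha$. If $m'=0$ this is the whole form, whose gap is $m$.

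If $m'>0$, the remaining directions $\mathfrak k_{2\alpha}$ are tangent to a Hopf fibration by great spheres $S^{m'}$. Its vertical Laplacian commutes with the round Laplacian [13]. A spherical harmonic of degree $j$ restricts to a polynomial of degree at most $j$ on each great sphere. On harmonics of degree $j\ge1$, the horizontal eigenvalues are therefore at least
$$j(j+m+m'-1)-j(j+m'-1)=jm\ge m.\qquad\square$$

### A.2 Proof of Proposition 2.2

**Two simple roots.** Fix distinct $\alpha,\beta\in\Pi$. Put $I=\{\alpha,\beta\}$, $\sigma=-\langle\hat\alpha,\hat\beta\rangle\in[0,1)$ and $\mathcal D=\sum_{\gamma\in\Sigma_I^+}\mathcal D_\gamma$. We claim that for smooth $u=P_\alpha u$ and $v=P_\beta v$,
$$|\mathcal D(u,v)|\le\sigma\,\mathcal D(u)^{1/2}\mathcal D(v)^{1/2}.\tag{3}$$
Write each $\gamma\in\Sigma^+_I$ as $x_\gamma\hat\alpha+y_\gamma\hat\beta$ with $x_\gamma,y_\gamma\ge0$. Then $\mathcal D_\gamma(u)=0$ if $y_\gamma=0$, and $\mathcal D_\gamma(v)=0$ if $x_\gamma=0$. By Cauchy–Schwarz,
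$$\mathcal D(u,v)^2\le\Big(\sum_{y_\gamma>0}\frac{x_\gamma}{y_\gamma}\mathcal D_\gamma(u)\Big)\Big(\sum_{x_\gamma>0}\frac{y_\gamma}{x_\gamma}\mathcal D_\gamma(v)\Big).$$
The reflection $s_\alpha$ permutes the roots with $y_\gamma>0$ and changes $x_\gamma/y_\gamma$ into $2\sigma-x_\gamma/y_\gamma$. Its representative in $K_\alpha$ fixes $u$ and maps $\mathfrak k_\gamma$ isometrically onto $\mathfrak k_{s_\alpha\gamma}$, so $\mathcal D_{s_\alpha\gamma}(u)=\mathcal D_\gamma(u)$. Averaging over $\gamma$ and $s_\alpha\gamma$ shows that the first factor equals $\sigma\mathcal D(u)$. Likewise the second equals $\sigma\mathcal D(v)$, which proves (3).

**The angle bound.** We deduce that for all $u\in\mathcal H$,
$$\langle Q_\alpha u,Q_\beta u\rangle\ge\langle\hat\alpha,\hat\beta\rangle\,\|Q_\alpha u\|\,\|Q_\beta u\|.\tag{4}$$
Since $\mathfrak m$ annihilates $\mathcal H$, the form $\mathcal D$ is that of the Casimir operator of $K_I$ acting on the right. This operator commutes with $P_\alpha$ and $P_\beta$, and all three commute with left translations. By Peter–Weyl, $\mathcal H$ is an orthogonal sum of finite dimensional spaces of smooth functions, invariant under $P_\alpha$ and $P_\beta$, on each of which $\mathcal D=\omega\langle\cdot,\cdot\rangle$ for some $\omega\ge0$.

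By Jordan's lemma on two projections, each such space splits orthogonally into invariant lines, and invariant planes on which both projections have rank one. On a line, the left side of (4) is nonnegative. Planes occur only when $\omega>0$, because $\omega=0$ forces invariance under $MK_I^0=K_I$.

On a plane, (3) shows that the cosine of the angle between the ranges of $P_\alpha$ and $P_\beta$ is at most $\sigma$. Their perpendicular lines, the ranges of $Q_\alpha$ and $Q_\beta$, make the same angle. Hence (4) holds on every summand, and by Cauchy–Schwarz on $\mathcal H$.

**Conclusion.** Let $\lambda$ be the minimum in the proposition. It is also the least eigenvalue of the Gram matrix of the basis $(\sqrt{b_\alpha}\,\hat\alpha)_{\alpha\in\Pi}$ of $\mathfrak a$. For $A=\sum b_\alpha Q_\alpha$, inequality (4) gives
$$\|Au\|^2\ge\Big|\sum_\alpha b_\alpha\|Q_\alpha u\|\,\hat\alpha\Big|^2\ge\lambda\sum_\alpha b_\alpha\|Q_\alpha u\|^2=\lambda\langle Au,u\rangle.$$
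So the spectrum of the nonnegative operator $A$ avoids $(0,\lambda)$. Its kernel consists of the constants, since the groups $K_\alpha$ generate $K$. $\square$

## B Proofs for Section 3

In B.1–B.3 we let $c\downarrow0$. Constants depend only on $X$, and the terms $o(1)$ do not depend on the test function.

### B.1 The radial law near a wall

**Gaussian comparison.** Let $\mathcal N$ be the Gaussian law on $\mathfrak a$ with mean $2\rho/c$ and covariance $c^{-1}\mathrm{Id}$. Every positive root tends to $+\infty$ in $\mathcal N$-probability. Completing the square therefore gives
$$d\nu_c=(1+o(1))\,\mathbf 1_{\mathfrak a^+}\prod_{\gamma\in\Sigma^+}(1-e^{-2\gamma(H)})^{m_\gamma}\,d\mathcal N,\tag{5}$$
where the factor $1+o(1)$ is the normalising constant.

Fix $\alpha\in\Pi$ and write $d,t,\varepsilon$ for $d_\alpha,t_\alpha,\varepsilon_\alpha$. Let $s=\alpha(H)$, and let $y$ be the orthogonal projection of $H$ onto $\ker\alpha$. These are independent under $\mathcal N$, and $s$ has density
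$$p(s)=(2\pi t)^{-1/2}e^{-(s-td)^2/(2t)}.$$
Direct computation gives
$$e^{-2s}p(s)=e^{-2(d-1)t}p(s+2t),\qquad\text{and}\qquad p(s)=\tfrac12\varepsilon\,e^{s-s^2/(2t)}\ \text{ if }d=1.\tag{6}$$
In particular $\int_0^\infty e^{-2s}p\,ds\le\varepsilon$ for every $d$. Define $J=[s_0,s_1]$ by
$$s_1=td+t^{2/3},\qquad s_0=\begin{cases}t^{1/4},&d\le2,\\ t(d-2)-t^{2/3},&d\ge3.\end{cases}$$
Then $\int_Jp\to1$. For small $c$, (6) gives
$$\min_Jp=p(s_0)\ge\varepsilon\,e^{s_0/2}.\tag{7}$$
For $d\ge2$ it also gives
$$\int_J4e^{-2s}p\,ds\sim\int_0^\infty4e^{-2s}p\,ds\sim\varepsilon.\tag{8}$$
Indeed, the mass of $p(\cdot+2t)$ on either interval tends to $\frac12$ if $d=2$, and to $1$ if $d\ge3$.

**Tubes.** Let $B_\alpha\subset\ker\alpha$ be the ball of radius $c^{-2/3}$ about $y_*=(\rho+s_\alpha\rho)/c$, the mean of $y$. Its probability tends to one. Let $\eta$ be the law of $y$ conditioned on $B_\alpha$, which is a point mass in rank one. Put
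$$T_\alpha=\{0<s\le s_1,\ y\in B_\alpha\},\qquad S_\alpha=T_\alpha\cap\{s\le s_0\}\quad\text{if }d_\alpha=1.$$
The tube $T_\alpha$ lies within $O(c^{-2/3})$ of the segment from $y_*$ to $2\rho/c$. Each $\gamma\in\Sigma^+\setminus\{\alpha,2\alpha\}$ is positive at $\rho$ and at $s_\alpha\rho$. Hence $\gamma\ge\delta/c$ on $T_\alpha$, for a fixed $\delta>0$.

It follows that $T_\alpha\subset\mathfrak a^+$ and that the sets $S_\alpha$ are pairwise disjoint. Moreover, uniformly on $T_\alpha$,
$$d\nu_c=(1+o(1))(1-e^{-2s})^{m_\alpha}(1-e^{-4s})^{m_{2\alpha}}p(s)\,ds\,\eta(dy).\tag{9}$$

**Three small integrals.** Each of the following is $o(\varepsilon_\alpha)$:
$$\int e^{-2\alpha-2\beta}d\nu_c\ \ (\beta\in\Pi\setminus\{\alpha\}),\qquad\int e^{-4\alpha}d\nu_c\ \ (d_\alpha\ge2),\qquad\int_{\mathfrak a^+\setminus S_\alpha}e^{-2\alpha}d\nu_c\ \ (d_\alpha=1).\tag{10}$$
To see this, use (5) and the independence of $s$ and $y$. The first integral is at most $C\big(\varepsilon e^{-2\delta/c}+\varepsilon\,\mathcal N(y\notin B_\alpha)+e^{-2s_1}\big)$. By (6), the second is at most $C\varepsilon\max p$, and the third is at most $C\varepsilon\big(e^{-s_0}+\mathcal N(y\notin B_\alpha)\big)$.

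### B.2 The lower bound in Theorem 3.1

**Radial averaging.** Let $f$ be smooth and bounded, with mean zero and finite energy. Put $u=\int f\,d\nu_c\in\mathcal H$, which has mean zero. The density of $\nu_c$ is $e^{-c|H|^2/2}$ times a log-concave function on a convex set. The Brascamp–Lieb inequality [14] therefore gives
$$\operatorname{Var}_{\mu_c}f-\|u\|^2=\int\|f-u\|^2d\nu_c\le\mathcal E(f)/c.\tag{11}$$

**Near constancy along a tube.** Fix $\alpha$ and put $F(s)=\int f(s,y)\,\eta(dy)$ for $0\le s\le s_1$. We have $|\alpha|\,\|\partial_sf\|\le\|\nabla_Hf\|$. Jensen's inequality, (9) and (11) give
$$\int_J\|F'\|^2p\,ds\le C\mathcal E(f),\qquad\int_J\|F-u\|^2p\,ds\le Ct\,\mathcal E(f).$$
By the second bound, $\|F-u\|^2\le Ct\,\mathcal E(f)$ at some point of $J$. Integrating $F'$ from that point and using $|J|\le Ct$ and (7), we obtain
$$\max_J\|F-u\|^2\le\frac{Ct}{\min_Jp}\,\mathcal E(f)=o(1)\,\frac{\mathcal E(f)}{\varepsilon_\alpha}.\tag{12}$$

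**The energy of one root.** Put $b_\alpha=m_\alpha|\alpha|^2\varepsilon_\alpha$. If $d_\alpha\ge2$, let
$$\mathcal E_\alpha=\int\frac{\mathcal D_\alpha(f)}{\sinh^2s}\,d\nu_c.$$
Restrict the integral to $s\in J$, $y\in B_\alpha$. Then Lemma 2.1, Jensen's inequality, (9) and (8) give
$$\mathcal E_\alpha\ge(1-o(1))\,b_\alpha\min_J\|Q_\alpha F\|^2.\tag{13}$$

If $d_\alpha=1$, let
$$\mathcal E_\alpha=\int_{S_\alpha}\Big(\|\nabla_Hf\|^2+\frac{\mathcal D_\alpha(f)}{\sinh^2s}\Big)d\nu_c.$$
By (6), $(1-e^{-2s})p(s)=(1+o(1))\varepsilon_\alpha\sinh s$ uniformly on $(0,s_0]$. Also $Q_\alpha F(0)=0$, because $K_\alpha$ fixes $\ker\alpha$. Hence
$$\begin{aligned}\mathcal E_\alpha&\ge(1-o(1))\,b_\alpha\int_0^{s_0}\Big(\|Q_\alpha F'\|^2\sinh s+\frac{\|Q_\alpha F\|^2}{\sinh s}\Big)ds\\&\ge(1-o(1))\,b_\alpha\int_0^{s_0}2\langle Q_\alpha F',Q_\alpha F\rangle\,ds=(1-o(1))\,b_\alpha\|Q_\alpha F(s_0)\|^2.\end{aligned}$$
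So (13) holds in this case too.

**Conclusion.** The sets $S_\alpha$ are disjoint, so $\sum_\alpha\mathcal E_\alpha\le\mathcal E(f)$ by (2). By (12), (13) and the triangle inequality,
$$\sum_\alpha b_\alpha\|Q_\alpha u\|^2\le(1+o(1))\,\mathcal E(f).$$
Proposition 2.2 bounds the left side below by $\Lambda(c)\|u\|^2$. With (11),
$$\operatorname{Var}_{\mu_c}f\le\Big(\frac{1+o(1)}{\Lambda(c)}+\frac1c\Big)\mathcal E(f).$$
Since $\Lambda(c)=o(c)$, this proves $\lambda_1(c)\ge(1-o(1))\Lambda(c)$. $\square$

### B.3 The upper bound in Theorem 3.1

**The test functions.** Let $Z$ attain $\Lambda=\Lambda(c)$ and put $z_\alpha=\alpha(Z)$, so that $\varepsilon_\alpha z_\alpha^2\le\Lambda$. Let $h_\alpha(s)=\tanh(s/2)$ if $d_\alpha=1$, and $h_\alpha(s)=\tanh s$ otherwise. Put $g_\alpha=1-h_\alpha$. These functions are always evaluated at $\alpha(H)$.

Each of $g_\alpha$, $h_\alpha'$ and $h_\alpha/\sinh\alpha$ is at most $Ce^{-\alpha}$. If $d_\alpha\ge2$, the first two are at most $Ce^{-2\alpha}$. With $(\omega_\alpha)$ the basis of $\mathfrak a$ dual to $\Pi$, define
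$$\Psi(H)=Z-\sum_\beta g_\beta z_\beta\frac{\beta}{|\beta|^2}+\sum_{\alpha\ne\beta}g_\alpha g_\beta z_\beta\frac{\langle\alpha,\beta\rangle}{|\beta|^2}\,\omega_\alpha .$$
The last sum, over ordered pairs of simple roots, is chosen so that
$$\alpha(\Psi)=h_\alpha\Big(z_\alpha-\sum_{\beta\ne\alpha}g_\beta z_\beta\frac{\langle\alpha,\beta\rangle}{|\beta|^2}\Big).\tag{14}$$

Let $f_v(k,H)=\langle\mathrm{Ad}(k)\Psi(H),v\rangle$, where $v$ runs over an orthonormal basis of $\mathfrak p$. Each $f_v$ has mean zero, since $\mathfrak p$ has no nonzero $K$-fixed vector. By (1) and (2),
$$\sum_v\operatorname{Var}_{\mu_c}f_v=\int|\Psi|^2d\nu_c\to1,\qquad\sum_v\mathcal E(f_v)=\int\Big(|D\Psi|^2+\sum_{\gamma\in\Sigma^+}m_\gamma\frac{\gamma(\Psi)^2}{\sinh^2\gamma(H)}\Big)d\nu_c,$$
where $|D\Psi|$ is the Hilbert–Schmidt norm. The estimates below show that the last integrand is bounded. The set missed by polar coordinates has codimension at least two, so each $f_v$ extends to a Lipschitz function on $X$ and is admissible.

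**Error terms.** Call a function *negligible* if its $L^2(\nu_c)$ norm is $o(\sqrt\Lambda)$. By (10) and (14),
$$D\Psi=\sum_{d_\alpha=1}z_\alpha h_\alpha'\mathbf 1_{S_\alpha}\,\hat\alpha\otimes\hat\alpha+\text{negligible},\qquad\frac{\alpha(\Psi)}{\sinh\alpha(H)}=\frac{z_\alpha h_\alpha}{\sinh\alpha(H)}+\text{negligible}.$$

Now let $\gamma\in\Sigma^+\setminus\Pi$, and let $\alpha$ be a simple root occurring in $\gamma$. Then $\gamma\ge\alpha+\beta$ on $\mathfrak a^+$ for some $\beta\in\Pi$. We can take $\beta\ne\alpha$ unless $\gamma=2\alpha$, in which case $d_\alpha\ge2$. Since $\sinh\gamma\ge e^{\beta}\sinh\alpha$, we get
$$\frac{|\alpha(\Psi)|}{\sinh\gamma(H)}\le C|z_\alpha|e^{-\alpha-\beta}+\text{negligible},$$
which is negligible by (10). Summing over the simple roots in $\gamma$ shows that $\gamma(\Psi)/\sinh\gamma(H)$ is negligible.

**Main terms.** The sets $S_\alpha$ are disjoint, so the main terms of $D\Psi$ have no cross products. By (5) and (8), a root with $d_\alpha\ge2$ contributes at most
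$$(1+o(1))\,m_\alpha z_\alpha^2\int_0^\infty\frac{p(s)}{\cosh^2s}\,ds\le(1+o(1))\,m_\alpha\varepsilon_\alpha z_\alpha^2.$$
If $d_\alpha=1$, then $h_\alpha'=h_\alpha/\sinh s$, and $(1-e^{-2s})p\le\varepsilon_\alpha\sinh s$ by (6). Such a root contributes at most
$$(1+o(1))\,\varepsilon_\alpha z_\alpha^2\int_0^\infty\Big(h_\alpha'^2+\frac{h_\alpha^2}{\sinh^2s}\Big)\sinh s\,ds=(1+o(1))\,\varepsilon_\alpha z_\alpha^2,$$
because the integrand is $(h_\alpha^2)'$.

By the triangle inequality in $L^2(\nu_c)$, we conclude that $\sum_v\mathcal E(f_v)\le(1+o(1))\Lambda$. Hence $\lambda_1(c)\le(1+o(1))\Lambda(c)$, and Theorem 3.1 follows. $\square$

### B.4 Proof of Theorem 3.3(i)

**An auxiliary function.** The partial fraction expansion of $\coth$ gives
$$q(s):=\frac{(s\coth s)'}{s}=\frac{\coth s}{s}-\frac1{\sinh^2s}=\sum_{k\ge1}\frac{4\pi^2k^2}{(s^2+\pi^2k^2)^2}.$$
Thus $q$ is strictly decreasing on $[0,\infty)$, with $q(0)=\frac23$. Termwise estimates give
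$$-q'(s)\le\tfrac8{45}s,\qquad\tfrac4{45}s^2-\tfrac4{315}s^4\le\tfrac23-q(s)\le\tfrac4{45}s^2.\tag{15}$$

**Approximate eigenfunctions.** The gap of a product is the least gap of its factors, so we may assume that $X$ is irreducible. Then $X$ is Einstein, and $\sum m_\gamma\gamma(H)\gamma=\kappa H$. Let $x=\mathrm{Ad}(k)H\in\mathfrak p$ be the normal coordinates at $o$. From (1) and (2),
$$\Delta x=\mathrm{Ad}(k)\sum_\gamma m_\gamma\,q(\gamma(H))\,\gamma(H)\,\gamma.$$
By (15),
$$-L_cx=(c-\tfrac23\kappa)\,x+\zeta,\qquad|\zeta|\le Cr^3.\tag{16}$$

Let $c\to\infty$ and put $\xi=\sqrt c\,x$. In these coordinates the rescaled metric converges locally uniformly to the Euclidean one. The density of $\mu_c$ converges locally uniformly to the standard Gaussian density and is bounded by $Ce^{-|\xi|^2/4}$. In particular $\mathbb E r^k\asymp c^{-k/2}$ for each $k\ge1$. The components of $x$ have mean zero, so (16) gives
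$$\lambda_1(c)\le c-\tfrac23\kappa+O(1/c)\le c$$
for large $c$.

**Compactness.** Integration by parts gives
$$\mathbb E\big[f^2(cr^2-\tfrac12\Delta r^2)\big]=2\,\mathbb E[fr\,\partial_rf]\le\tfrac c2\,\mathbb E[r^2f^2]+\tfrac2c\,\mathcal E(f).$$
Since $\Delta r^2\le C(1+r^2)$, for large $c$ we obtain
$$\mathbb E[|\xi|^2f^2]\le C\big(\mathbb Ef^2+\mathcal E(f)/c\big).\tag{17}$$
This holds first for compactly supported $f$, and then on $H^1(\mu_c)$ by density. With Rellich's theorem it shows that $\lambda_1(c)$ has a normalised eigenfunction $f_c$ of mean zero.

In the coordinates $\xi$, every sequence of these functions with $c\to\infty$ has a subsequence converging strongly in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$. By (17), no mass escapes. The limit has Gaussian mean zero, norm one and energy at most one. By the equality case of the Gaussian Poincaré inequality, it is a linear function of norm one. Therefore $\sqrt c\,|\mathbb E[f_cx]|\to1$.

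**Conclusion.** Pairing (16) with $f_c$ gives
$$(\lambda_1(c)-c+\tfrac23\kappa)\,\mathbb E[f_cx]=\mathbb E[f_c\zeta]=O(c^{-3/2}),$$
and the claim follows. $\square$

### B.5 Proof of Theorem 3.3(ii)

From now on $X=\mathbb H^n$. Put $m=n-1$, $w=\sinh^m(s)\,e^{-cs^2/2}$ and $V=m/\sinh^2s$. By [1, Proposition 3.3 and Appendix B.3], $\lambda=\lambda_1(c)$ is the lowest eigenvalue of
$$\mathcal A\phi=-w^{-1}(w\phi')'+V\phi,$$
with a positive eigenfunction $g$ satisfying $g,g'\in L^2(w\,ds)$. The function $g(r)\theta_1$, with $\theta_1$ a coordinate on $S^{n-1}$, is an eigenfunction of $L_c$. Hence $g$ is smooth on $[0,\infty)$ and $g(0)=0$.

We use Chebyshev's inequality in the following form: two functions that are monotone in the same direction have nonnegative covariance under any law on the line.

**Lemma B.1 (Monotone comparison).** *Let $\phi=1$ or $\phi=se^{-bs^2/2}$ with $b\ge0$, and put $U_\phi=\mathcal A\phi/\phi$. Then*
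$$\lambda\int_0^\infty g\phi w\,ds=\int_0^\infty U_\phi\,g\phi w\,ds.\tag{18}$$
*If $U_\phi$ is monotone, then $g/\phi$ is monotone in the opposite direction.*

*Proof.* The Wronskian $W=w(g'\phi-g\phi')$ satisfies $W(0)=0$ and $W'=(U_\phi-\lambda)g\phi w$. Both $W$ and $W'$ are integrable, so $W(\infty)=0$, which is (18). If $U_\phi$ increases, then $W'$ changes sign only from negative to positive, so $W\le0$. The other case is symmetric. $\square$

**The bound for every $c$.** For $\phi=s$ we have $U_s=c-mq(s)$, which is increasing and exceeds $c-\frac23m$ for $s>0$. By (18), $\lambda>c-\frac23m$.

**The upper remainder.** Let $c\ge m$ and put
$$b=\frac{4m}{45(c-m/3)}\le\frac2{15},\qquad\phi=se^{-bs^2/2}.$$
Then
$$U_\phi=c-mq+3b+mb\,s\coth s-b(b+c)s^2 .$$
By (15), $U_\phi'/(2s)\le\frac{4m}{45}+\frac{mb}3-b(b+c)=-b^2<0$. So $g/\phi$ is nondecreasing, and (18) gives
$$\lambda\le U_\phi(0)=c-\tfrac23m+(n+2)b .$$
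Hence $1+\vartheta\le(1-\frac m{3c})^{-1}\le1+\frac m{2c}$.

**The lower remainder.** By (18), $\lambda$ is the mean of the increasing function $U_s$ under the density proportional to $gsw$. The ratio of $gsw$ to $s^{n+1}e^{-(c+b)s^2/2}$ is $(g/\phi)(\sinh s/s)^m$, which is nondecreasing. By Chebyshev's inequality, $\lambda$ is at least the mean of $U_s$ under the density proportional to $s^{n+1}e^{-(c+b)s^2/2}$. With (15),
$$\lambda\ge c-\tfrac23m+\frac{4m(n+2)}{45(c+b)}-\frac{4m(n+2)(n+4)}{315(c+b)^2}.$$
Therefore
$$\vartheta\ge-\frac bc-\frac{n+4}{7c}\ge-\frac{n+5}{7c}\ge-\frac n{2c}.\qquad\square$$

### B.6 Proof of Theorem 3.4

For real $j>0$, let $Z_j=\int_0^\infty\sinh^j(s)\,e^{-cs^2/2}ds$, and let $\mathbb E_j$ be expectation under the corresponding probability density. Integration by parts gives
$$c\,\mathbb E_js=j\,\mathbb E_j\coth s.\tag{19}$$

**Part (i).** Lemma B.1 with $\phi=1$ shows that $g$ is nondecreasing and that $\lambda=\mathbb E_m[Vg]/\mathbb E_mg$. With $\phi=s$ it shows that $g/s$ is nonincreasing. Apply Chebyshev's inequality under the densities proportional to $sw$ and to $w$. Since $V$ decreases, for $n\ge3$ we get
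$$\frac{\mathbb E_m[Vs]}{\mathbb E_ms}\le\lambda\le\mathbb E_mV.\tag{20}$$
The right side is the stated upper bound. For $n\ge4$, by (19), the left side equals
$$m\,\frac{Z_{m-2}}{Z_m}\,\frac{\mathbb E_{m-2}\,s}{\mathbb E_m\,s}=(m-2)\,\frac{Z_{m-2}}{Z_m}\,\frac{\mathbb E_{m-2}\coth s}{\mathbb E_m\coth s}\ge(m-2)\,\frac{Z_{m-2}}{Z_m}.$$
The last step is Chebyshev's inequality again. Since $Z_{m-2}/Z_m=\mathbb E_{\mu_c}[\sinh^{-2}r]$, part (i) follows.

**A uniform Laplace estimate.** Let $\ell(s)=\log\sinh s$, and let $R_j$ solve $cR_j\tanh R_j=j$. We claim that
$$|\mathbb E_j\ell-\ell(R_j)|\le1/j\qquad\text{for all }j,c>0.\tag{21}$$
Write $a=R_j$ and $\delta(s)=(s-a)^2/(sa)$. The Langevin function $\mathcal L(s)=\coth s-1/s$ vanishes at $0$. It is concave on $[0,\infty)$, by the classical inequality $(\sinh s/s)^3\ge\cosh s$. Its slope between $a$ and $s$ is thus at most $\mathcal L(a)/a\le\coth(a)/a=c/j$. Hence
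$$\frac{cs-j\coth s}{s-a}=c+\frac j{sa}-j\,\frac{\mathcal L(s)-\mathcal L(a)}{s-a}\ge\frac j{sa}.$$
Integration by parts gives $\mathbb E_j[(s-a)(cs-j\coth s)]=1$, so $\mathbb E_j\delta\le1/j$.

Next, $0\le\coth''s\le2/s^3$ and $0\le-\ell''(s)\le1/s^2$. Comparing Taylor remainders with those of $1/s$ and $-\log s$ gives
$$0\le\coth s-\coth a+\frac{s-a}{\sinh^2a}\le\frac{\delta(s)}a,$$
$$0\le\ell(a)+(s-a)\coth a-\ell(s)\le\frac sa-1-\log\frac sa\le\delta(s).$$
By (19), $\mathbb E_j\coth s-\coth a=(\mathbb E_js-a)\coth(a)/a$. Taking expectations in the first line therefore gives $0\le(\mathbb E_js-a)\coth a\le\mathbb E_j\delta$. Taking expectations in the second then gives $|\mathbb E_j\ell-\ell(a)|\le\mathbb E_j\delta$, which proves (21).

**Part (ii) for $n\ge4$.** Put $k=n-2$. Since $\partial_j\log Z_j=\mathbb E_j\ell$, estimate (21) gives
$$\log\frac{Z_{k+1}}{Z_{k-1}}=\int_{k-1}^{k+1}\ell(R_j)\,dj+O(1/n),$$
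with an absolute implied constant. Write $\ell(R_j)=Y(j/c)$, where $Y(a\tanh a)=\ell(a)$. With $x=a\tanh a$ and $D(a)=\tanh^2a+a\tanh a/\cosh^2a$, we have
$$Y'(x)=\frac1{D(a)},\qquad x^2Y''(x)=-\frac{a^2\tanh^3a\;D'(a)}{D(a)^3}.$$
The last expression is continuous, tends to $-\frac12$ as $a\downarrow0$, and tends to $0$ as $a\to\infty$. So $|\partial_j^2\ell(R_j)|\le C/j^2$ uniformly in $c$, and the integral equals $2\ell(R_k)+O(1/n^2)$. Thus
$$\mathbb E_{\mu_c}[\sinh^{-2}r]=\frac{Z_{k-1}}{Z_{k+1}}=\frac{e^{O(1/n)}}{\sinh^2R},$$
and part (i) gives the claim.

**Part (ii) for $n=3$.** The product $\lambda_1(c)\sinh^2R$ tends to $1$ as $c\downarrow0$, by Corollary 3.2, and as $c\to\infty$, by Theorem 3.3. By (20) it is bounded above and away from zero on compact subsets of $(0,\infty)$. It therefore lies between two positive absolute constants, and enlarging $C$ completes the proof. $\square$
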